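# Lower Bounds for Computing the Probability that a Function Observed with Noise Is Convex

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function is observed at finitely many design points with Gaussian noise of known covariance, and we want the posterior probability that some convex function passes through its true values. Jian and Henderson (2017) estimate this probability by Monte Carlo, which needs order $\varepsilon^{-2}$ samples for accuracy $\varepsilon$. We bound how far any method can improve on this. On a square planar grid with i.i.d. noise, computing the probability to a requested number of digits is #P-hard. It remains so, under randomized reductions, if the algorithm need only succeed on 90% of the data sets generated by a fixed polynomial such as $\|x\|^2$. Under the randomized Gap Exponential Time Hypothesis, there is a $c>0$ such that no algorithm has worst-case running time $\varepsilon^{-c}$ times a polynomial in the input length. This holds for i.i.d. noise in three dimensions and for correlated noise on the line. For i.i.d. noise on the line, we give a deterministic algorithm that is polynomial in the input length and $\log(1/\varepsilon)$.

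## 1. Introduction

We study the cost of computing the posterior probability that a function is convex. A function $g$ is evaluated with noise at design points $x_1,\dots,x_r\in\mathbb R^d$. After $n$ replications, its values at those points have a Gaussian posterior, and $p_n$ is the posterior probability that a convex function interpolates them. For example, $g$ might be a simulated cost evaluated on a grid of two decision variables.

Jian and Henderson (2017) proposed $p_n$ as a tool for exploring such functions. They remark that it seems difficult to compute, estimate it by simulation, and compare three variance reduction methods. Plain simulation has standard error of order $m^{-1/2}$ with $m$ samples. One might hope for much more, since the constraints are highly structured, the posterior coordinates may be independent, and $p_n$ is an analytic function of the data. Could some integration method converge faster than every power of $m$, with a cost per step that is polynomial in $r$?

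Earlier work bearing on this question falls into three groups. The first concerns general polyhedra. Computing their volume is #P-hard (Dyer and Frieze 1988). So is computing the probability that $N$ independent normals respect a given partial order (Brightwell and Winkler 1991), which gives #P-hardness when the covariance is unrestricted. Those reductions choose the polyhedron freely. On a grid, the cone of convex vectors is fixed (see Mirebeau 2016), and with i.i.d. noise only the mean can vary. Moreover, counting orders requires accuracy $1/N!$, so even a lower bound exponential in $N$ would fall short of a power of $1/\varepsilon$.

The second group concerns uncertain planar points. Pérez-Lantero (2014) proves #P-hardness for the distribution of the area of a random convex hull. De Castro (2026) proves that finding the most probable hull of Gaussian sites is NP-hard. In those problems the sites themselves are random, whereas ours are fixed and only the function values vary.

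The third group gives algorithms. Log-concave functions can be integrated in time polynomial in the dimension and $1/\varepsilon$ (Lovász and Vempala 2006). Gaussian probabilities with a chain structure can be evaluated by recursive integration (Miwa et al. 2003).

For i.i.d. noise of known variance we prove the following.

- On square planar grids, computing $p_n$ to a requested number of digits is #P-hard (Theorem 1). Under randomized reductions this holds even for typical data from a fixed polynomial (Theorem 2).
- In three dimensions, the worst-case cost of an algorithm polynomial in the input length must grow as a power of $1/\varepsilon$, assuming randomized Gap-ETH (Theorem 3). The answer to the question above is then no.
- On the line, time polynomial in the input length and $\log(1/\varepsilon)$ suffices (Theorem 4).

With correlated noise, as produced by common random numbers, the worst-case lower bounds hold already on the line (Corollary 1).

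The main obstacle is that the posterior restricted to the convex cone is log-concave, so it has no separate modes in which to store bits. We therefore continue the posterior mean to complex values. Two constraints with conjugate means create a positive but bimodal weight, and these weights encode independent sets in a graph. Values at complex means can be recovered from values at real means while losing only a number of digits proportional to the squared length of the imaginary part.

Interpolation is a standard device in counting reductions (see Vadhan 2001). Our passage to typical data adapts the random self-reductions of Lipton (1991) and Aaronson and Arkhipov (2013). It uses the decoder of Welch and Berlekamp (1986), of which Bouland et al. (2021) gave an earlier noise-tolerant version.

**Notation:** The standard normal density and distribution function are $\phi$ and $\Phi$, both extended to entire functions. The vector $Z$ has independent standard normal coordinates. We write $i=\sqrt{-1}$. Within proofs, $c$ and $C$ are positive absolute constants that may change from line to line.

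## 2. Problem Statement and Assumptions

Let $X\subset\mathbb R^d$ be a design with $r$ points.

**Definition 1.** A vector $f\in\mathbb R^X$ is *convex* if it is the restriction of a convex function on $\mathbb R^d$. The cone of such vectors is $\mathcal C(X)$.

Equivalently, each $x\in X$ has a *supporting* affine function, which equals $f$ at $x$ and is at most $f$ on the rest of $X$. This is the linear system used by Jian and Henderson. The cone is unchanged by invertible affine maps of the design.

When the noise is i.i.d. with known variance and the prior is flat or isotropic Gaussian, the posterior covariance is a multiple of the identity. Since $\mathcal C(X)$ is a cone, we may rescale it to be the identity.

**Definition 2.** For a standardized posterior mean $\mu\in\mathbb R^X$, let $p_X(\mu)=\mathbb P(\mu+Z\in\mathcal C(X))$.

Except in Theorem 2, inputs are rational and have total binary length $L$. Accuracy means absolute error. When the accuracy is $2^{-t}$, the integer $t$ is given in unary. A randomized algorithm must attain the requested accuracy with probability at least $2/3$, unless we say otherwise.

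Only Section 6 uses the following hypothesis (Dinur 2016, Manurangsi and Raghavendra 2017).

**Assumption 1 (randomized Gap-ETH).** There are constants $a,b,K>0$ for which no randomized $O(2^{as})$-time algorithm solves the following problem. Given a 3-CNF formula with $s$ variables and at most $Ks$ clauses, distinguish the satisfiable case from the case where every assignment violates at least a fraction $b$ of the clauses.

## 3. Graphs within the Convexity Constraints

We first choose means that leave only selected constraints in play. Let $H$ be a graph, let $m$ be a vector indexed by its vertices and edges, and put $y=m+Z$. Define
$$
P_H(m)=\mathbb P\Big(y_e\le \tfrac12(y_u+y_v)\ \text{ for every edge } e=uv \text{ of } H\Big).
$$

Take $V\subset\mathbb Z^d$ and heights $h:V\to\mathbb Z$. A pair $uv$ is *exposed* if some affine function $A_{uv}$ equals $h$ at $u$ and $v$ and is at most $h-1$ on the rest of $V$. Assume that every point of $V$ belongs to an exposed pair, and give the midpoint of each exposed pair the average of its two heights.

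Then $A_{uv}=h$ at $u$, $v$ and their midpoint. At all other points of $V$ and all other such midpoints,
$$
A_{uv}\le h-\tfrac12. \tag{1}
$$
In particular no two of these points coincide, since each would have to be higher than the other.

**Definition 3.** Let $X$ be a finite set of points of $V$ and midpoints of exposed pairs. We say that $X$ *carries* $H$ if the vertices of $H$ lie in $V\cap X$ and its edges are exposed pairs with midpoints in $X$. We identify each edge with its midpoint.

**Lemma 1.** *Suppose $X$ carries $H$. Take positive integers $T\ge\|m\|_\infty$ and $\Delta\ge\operatorname{diam}X$. Extend $m$ to $X$ by the value $0$ at the remaining points of $V$ and $-3T$ at the remaining midpoints. Then, with $M=48T\Delta$,*
$$
|p_X(Mh+m)-P_H(m)|\le 2re^{-T^2/2}.
$$

*Proof.* Write $f=Mh+y$, where $y=m+Z$. If $f$ is convex, the inequalities defining $P_H$ hold. It suffices to prove the converse on the event $\|Z\|_\infty\le T$, whose complement has probability at most $2re^{-T^2/2}$.

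Set $y=0$ at points of $V$ outside $X$, and $y=-2T$ at midpoints outside $X$. Then $|y|\le2T$ on $V$ and $|y|\le4T$ everywhere. Midpoints not belonging to $H$ have $y\le-2T$. So the midpoint inequality holds for every exposed pair.

Any $x\in X$ belongs to a triple formed by an exposed pair $uv$ and its midpoint. Let $\ell$ be the affine function that agrees with $y$ at $x$ and at an adjacent member of the triple, and is constant in directions orthogonal to $u-v$. By the midpoint inequality, $\ell\le y$ on the triple.

The slope of $\ell$ is at most $16T$, so $\ell-y\le 8T+16T\Delta\le M/2$ on $X$. By (1), $MA_{uv}+\ell$ supports $f$ at $x$. ∎

For a graph $G$, let $G^+$ be the graph obtained by attaching two new leaves to every vertex. We need designs that carry $G^+$.

### 3.1. A Design in Three Dimensions

We use the classical neighborliness of the moment curve (Gale 1963). Let $V=\{(j,j^2,j^3):1\le j\le k\}$, with heights $j^4$. For $a\ne b$, the expression
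$$
j^4-(j-a)^2(j-b)^2
$$
is a cubic in $j$, and hence an affine function of the point $(j,j^2,j^3)$. It exposes the pair indexed by $a$ and $b$. Thus every graph on $k\ge2$ vertices is carried by a design with one point per vertex and one per edge.

### 3.2. The Square Grid

Let $Q(x)=x_1^2+x_1x_2+x_2^2$, with associated inner product $\langle\cdot,\cdot\rangle$. In this metric, $\mathbb Z^2$ is a triangular lattice with unit sides. The sublattice
$$
\mathbb L=\{x\in\mathbb Z^2:x_1\equiv x_2 \pmod 3\}
$$
is also triangular. Its edges are the pairs with $Q(u-v)=3$, and $Q$ is divisible by $3$ on $\mathbb L$. Every unit triangle of $\mathbb Z^2$ has exactly one vertex in $\mathbb L$.

**Lemma 2.** *Let $G$ be a finite subgraph of $\mathbb L$. Every square portion of the grid $(\frac12\mathbb Z)^2$ that contains $v$ and $v\pm(1,0)$ for all vertices $v$ of $G$ carries $G^+$.*

*Proof.* Take $V=\mathbb Z^2$ and $h(x)=6Q(x)+4\cdot\mathbf 1\{x\notin\mathbb L\}$. We show that two kinds of pairs are exposed.

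First let $uv$ be an edge of $\mathbb L$. The function
$$
\tfrac32 Q(2x-u-v)-\tfrac92+4\cdot\mathbf 1\{x\notin\mathbb L\}
$$
is $h$ minus an affine function. The vector $2x-u-v$ is congruent to $u-v$ modulo $2$, so its $Q$-value is odd. If that value is $1$, then $x\notin\mathbb L$ and the function equals $1$. If it is $3$, the vector is $\pm(u-v)$, so $x\in\{u,v\}$ and the function vanishes. Otherwise the function is at least $3$.

Next let $u\in\mathbb L$ and $Q(u-v)=1$. The function
$$
6Q(x-v)+2\langle x-v,v-u\rangle-4\cdot\mathbf 1\{x\in\mathbb L\}
$$
is also $h$ minus an affine function, and it vanishes at $u$ and $v$. At the other five neighbors of $v$ it is at least $6-1-4=1$. At all remaining points $Q(x-v)\ge3$, and it exceeds $1$ by the Cauchy–Schwarz inequality.

Every point of $\mathbb Z^2$ belongs to a pair of the second kind. Every other point of $(\frac12\mathbb Z)^2$ is the midpoint of a unit edge. If that edge has an endpoint in $\mathbb L$, it is a pair of the second kind. If not, the apexes of its two adjacent triangles lie in $\mathbb L$, and they form a pair of the first kind with the same midpoint. So all grid points are allowed in Definition 3.

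Finally, use $v\pm(1,0)$ as the leaves at $v$. These points are all distinct, because $x_1-x_2\equiv\pm1\pmod 3$ according to the sign. ∎

## 4. Complex Posterior Means

### 4.1. Extrapolation

Fix real vectors $a,\nu$ and a measurable set $K$. The function
$$
F(z)=\int_K\prod_j\phi(y_j-a_j-z\nu_j)\,dy
$$
is entire, and for real $z$ it equals $\mathbb P(a+z\nu+Z\in K)$. Since $|\phi(s+ib)|=\phi(s)e^{b^2/2}$ for real $s,b$, we have $|F(z)|\le e^{|z|^2\|\nu\|^2/2}$.

Let $F_D$ be the Taylor polynomial of degree $D$ at zero. For any $R\ge2$, Cauchy's estimates give
$$
|F(z)-F_D(z)|\le e^{R^2\|\nu\|^2/2}R^{-D}\qquad(|z|\le1). \tag{2}
$$

**Lemma 3.** *Let $D\ge740\|\nu\|^2+2$. Given $F(j/D)$ to accuracy $32^{-D}$ for $j=0,\dots,D$, Lagrange interpolation gives $F(i)$ to accuracy $2^{-D}$.*

*Proof.* The absolute values of the Lagrange weights at $i$ sum to at most
$$
\sum_{j=0}^D\frac{(\sqrt2D)^D}{j!(D-j)!}\le(2\sqrt2e)^D\le8^D.
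$$
Interpolation reproduces $F_D$. By (2) with $R=32$, the total error is at most $3e^{512\|\nu\|^2}4^{-D}$, which is at most $2^{-D}$. ∎

### 4.2. A Variable with Two States

Let $B$ be a large integer and let $\theta\in[1.17,1.2]$. Define
$$
w_\theta(y)=\phi(y-\theta B)\,\Big|\Phi\Big(\frac{y+iB}{\sqrt5}\Big)\Big|^2,\qquad W(\theta)=\int_{\mathbb R}w_\theta(y)\,dy.
$$
Let $Y$ have density $w_\theta/W(\theta)$. We show that $Y$ almost always falls in one of the intervals
$$
I_1=[0.8B,\,0.9B],\qquad I_0=[1.1B,\infty),
$$
and that $\theta$ controls the probability $q(\theta)=\mathbb P(Y\in I_1)$. Two such variables will interact through
$$
J(y,y')=\Phi\big(\tfrac12(y+y')-0.925B\big).
$$

**Lemma 4.** *There is a $c_0>0$ such that the following hold for all sufficiently large $B$ and all $\theta\in[1.17,1.2]$, with $\eta=e^{-c_0B^2}$.*

*(a) $W(\theta)\ge\frac12$ and $\mathbb P(Y\notin I_0\cup I_1)\le\eta$.*

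*(b) $q(1.17)\ge1-\eta$ and $q(1.2)\le\eta$, and $q$ is Lipschitz with constant $e^{B^2}$.*

*(c) For $y,y'\in I_0\cup I_1$, we have $J(y,y')\le\eta$ if both lie in $I_1$, and $J(y,y')\ge1-\eta$ otherwise.*

*(d) For rational $\theta$, the numbers $W(\theta)$ and $q(\theta)$ can be computed to accuracy $2^{-t}$ in time polynomial in $B$, $t$ and the length of $\theta$.*

*Proof.* Let $z=s+ib$. Integrating $\phi$ along horizontal rays gives $|\Phi(z)|\le e^{b^2/2}\Phi(s)$ and $|1-\Phi(z)|\le e^{b^2/2}\Phi(-s)$. Hence
$$
|\Phi(z)-\mathbf 1\{s>0\}|\le e^{(b^2-s^2)/2}. \tag{3}
$$
For $s>0$ we also have
$$
1-\Phi(z)=\phi(z)\int_0^\infty e^{-zu-u^2/2}\,du. \tag{4}
$$
The integral in (4) differs from $1/z$ by at most $\int_0^\infty e^{-su}u^2/2\,du=s^{-3}$.

Put $A=\exp\{B^2(\frac15-\frac{\theta^2}7)\}$. Completing the square shows that
$$
\omega(y):=\phi(y-\theta B)\,e^{(B^2-y^2)/5}
=\frac{A}{\sqrt{2\pi}}\exp\Big\{-\frac7{10}\Big(y-\frac{5\theta B}7\Big)^2\Big\}.
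$$
By (3), $w_\theta(y)\le2\phi(y-\theta B)+2\omega(y)$ for all $y$. Also by (3), $w_\theta(y)=(1+o(1))\phi(y-\theta B)$ uniformly on $I_0$ as $B\to\infty$.

For $y\in I_1$ and $z=(y+iB)/\sqrt5$, equation (4) gives $|1-\Phi(z)|\ge cB^{-1}e^{(B^2-y^2)/10}$. This tends to infinity, so $w_\theta\ge cB^{-2}\omega$ on $I_1$.

The point $\theta B$ lies at least $0.07B$ inside $I_0$, and $5\theta B/7$ lies at least $0.03B$ inside $I_1$. Gaussian tail bounds now give
$$
\int_{I_0}w_\theta=1+o(1),\qquad \frac{cA}{B^2}\le\int_{I_1}w_\theta\le C(A+e^{-cB^2}),\qquad \int_{(I_0\cup I_1)^c}w_\theta\le C(1+A)e^{-cB^2}.
$$
This proves (a). It also proves the endpoint bounds in (b), because $1.17^2<7/5<1.2^2$. The Lipschitz bound follows from $W\ge\frac12$ and $\int|\partial_\theta w_\theta|\le Be^{B^2/5}$.

In (c), the argument of $\Phi$ is at most $-0.025B$ in the first case and at least $0.025B$ in the second.

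For (d), the bound $w_\theta(y)\le e^{B^2/5}\phi(y-\theta B)$ lets us truncate to an interval of polynomial length. The integrand is the restriction of the entire function
$$
\phi(y-\theta B)\,\Phi\Big(\frac{y+iB}{\sqrt5}\Big)\Phi\Big(\frac{y-iB}{\sqrt5}\Big).
$$
On that interval, each factor is approximated to the required accuracy by a Taylor polynomial of polynomial degree. We integrate the product of these polynomials term by term. ∎

### 4.3. The Reduction

Let $G$ have $N$ vertices. Give each vertex a rational parameter $\theta_v$ and an independent variable $Y_v$ as above, and put
$$
S_G=\mathbb E\prod_{uv\in E(G)}J(Y_u,Y_v).
$$
By Lemma 4, $S_G$ approximates the probability that $\{v:Y_v\in I_1\}$ is an independent set. The following procedure recovers $S_G$ from probabilities of convexity.

**Algorithm 1.** *Require:* a design $X$ carrying $G^+$ and an integer $D\ge370NB^2+2$.

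1. Define $m(z)$ on $G^+$ to be $\theta_vB$ at each vertex $v$ of $G$, $0.925B$ on each edge of $G$, and $0$ at each new leaf. On the two new edges at each vertex, use $zB/2$ and $-zB/2$.
2. Take the least integer $T\ge2B$ with $2re^{-T^2/2}\le32^{-D}/2$.
3. For $j=0,\dots,D$, form the mean of Lemma 1 from $m(j/D)$, and evaluate $p_X$ there to accuracy $32^{-D}/2$.
4. Interpolate these values at the nodes $j/D$, and return the real part of the interpolant at $z=i$.

**Proposition 1.** *Algorithm 1 returns $S_G\prod_vW(\theta_v)$ to accuracy $2^{-D}$.*

*Proof.* Let $F(z)=P_{G^+}(m(z))$. The direction $\nu$ satisfies $\|\nu\|^2=NB^2/2$. By Lemmas 1 and 3, the interpolant at $i$ is within $2^{-D}$ of $F(i)$.

For real $z$, condition on the values $y_v$ at the vertices of $G$. The edge constraints are then independent. The constraint on an edge $uv$ of $G$ has probability $J(y_u,y_v)$. For a new edge $e$ joining $v$ to a leaf $\ell$, the probability is
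$$
\mathbb P\big(Z_e-\tfrac12Z_\ell\le\tfrac12y_v-m_e\big)=\Phi\Big(\frac{y_v-2m_e}{\sqrt5}\Big).
$$
Therefore
$$
F(z)=\int\prod_v\phi(y_v-\theta_vB)\,\Phi\Big(\frac{y_v+zB}{\sqrt5}\Big)\Phi\Big(\frac{y_v-zB}{\sqrt5}\Big)\prod_{uv\in E(G)}J(y_u,y_v)\,dy.
$$
Both sides are entire in $z$, so the identity holds at $z=i$. There the two $\Phi$-factors at each vertex are complex conjugates, and the integral equals $S_G\prod_vW(\theta_v)$. ∎

## 5. Hardness on the Square Grid

### 5.1. Worst-Case Data

We use two published results. Counting the independent sets of a planar graph with maximum degree four is #P-complete (Vadhan 2001). Such a graph can be drawn in polynomial time in a square lattice of polynomial size, with its edges as internally disjoint lattice paths (Valiant 1981, Tamassia and Tollis 1989).

**Theorem 1.** *Given a square planar grid $X$, a rational vector $\mu$ and an integer $t$, computing $p_X(\mu)$ to accuracy $2^{-t}$ is #P-hard under polynomial-time Turing reductions. The reduction uses only means of polynomially bounded magnitude.*

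*Proof.* Let $G_0$ be planar with maximum degree four. Draw it in the square lattice and enlarge the drawing by a factor of five. Mapping the basis vectors to $(1,1)$ and $(2,-1)$ identifies $\mathbb L$ with the square lattice together with its diagonals in direction $(1,-1)$.

If the path representing an edge has even length, choose one of its five-step segments and replace the middle step by two sides of a triangle. Relative to the lower or left end of the segment, the detour is $(2,0),(2,1),(3,0)$ or $(0,2),(1,2),(0,3)$. These detours are disjoint. We obtain a subgraph $G$ of $\mathbb L$ in which each original edge $e$ has an even number $2k_e>0$ of interior vertices. Let $N$ be the number of vertices of $G$. It has at most $2N$ edges.

Give each original vertex the weight $\lambda_v=\prod_{e\ni v}(k_e+1)$, and each interior vertex the weight $\lambda_v=K$. Let
$$
\Sigma=\sum_{I\text{ independent in }G}\ \prod_{v\in I}\lambda_v.
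$$
This is a polynomial in $K$ of degree $\kappa=\sum_ek_e$. The number of ways to choose $k_e$ interior vertices on the path for $e$ is $k_e+1$, $1$ or $0$, according as zero, one or two of its endpoints belong to $I$. So the leading coefficient is $\prod_e(k_e+1)$ times the number of independent sets of $G_0$.

Take $K=2^{N+3}\prod_{v\in G_0}\lambda_v$. Then $\Sigma/(K^\kappa\prod_e(k_e+1))$ is within $1/8$ of the desired count.

Now include each vertex of $G$ in a random set independently, with probability $q_v=\lambda_v/(1+\lambda_v)$. The set is independent with probability $\pi_G=\Sigma/\prod_v(1+\lambda_v)$. It suffices to find $\pi_G$ to accuracy $2^{-s}$, where $s$ is the least integer with $2^s\ge8\prod_v(1+\lambda_v)$. This $s$ is polynomial in $N$.

Choose $B$, polynomial in $N$, so that Lemma 4 applies and $4N\eta\le2^{-s-1}$. Then $q_v\in[\frac12,1-\eta]$. By parts (b) and (d) of that lemma, bisection finds rational $\theta_v$ with $|q(\theta_v)-q_v|\le\eta$ in polynomial time. Parts (a) and (c) then give
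$$
|S_G-\pi_G|\le N\eta+2N\eta+N\eta\le2^{-s-1}.
$$
The three terms account for values outside $I_0\cup I_1$, for the edge factors, and for the errors in $q(\theta_v)$.

By Lemma 2, a square grid of polynomial size carries $G^+$. Run Algorithm 1 with $D=370NB^2+s+N+3$. The product $\prod_vW(\theta_v)$ is at least $2^{-N}$ and can be computed by Lemma 4(d). Dividing by it gives $S_G$ to accuracy $2^{-s-1}$, as required. The quantities $T$, $\Delta$ and $h$ in Lemma 1 are polynomially bounded, so the means are too. ∎

### 5.2. Typical Data

The means in Theorem 1 are specially constructed, whereas a posterior mean in practice is random. We next show that this does not help. The result covers the convex, concave and linear test functions of Jian and Henderson when they are sampled on a planar grid with i.i.d. noise.

Fix a polynomial $g$ on $[0,1]^2$ with rational coefficients, and a polynomial $n(k)$ with positive integer values. Observe $g$ with independent standard normal noise, $n=n(k)$ times at each point of the $k\times k$ grid $X$. Under a flat prior, $p_n=p_X(\mu)$, where $\mu$ is distributed as $\gamma+Z$ and $\gamma=\sqrt n\,g|_X$. An algorithm may read as many digits of $\mu$ as its running time permits.

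**Theorem 2.** *Suppose that an algorithm runs in time polynomial in $k$ and $t$, and that for all $k,t$ it returns $p_n$ to accuracy $2^{-t}$ with probability at least $0.9$ over the data and its own randomness. Then every function in #P is computable in bounded-error randomized polynomial time.*

*Proof.* By Theorem 1, it suffices to compute $p_X(\mu^*)$ to any requested number of digits for a given polynomially bounded $\mu^*$. Choose a polynomially bounded integer $U\ge r+\|\mu^*-\gamma\|$. Draw $Z$ and set
$$
\mu(z)=(1-z)(\gamma+Z)+z\mu^*,\qquad F(z)=p_X(\mu(z)).
$$
We want $F(1)$. The direction $\nu=\mu^*-\gamma-Z$ has $\|\nu\|\le11U$ with probability at least $0.99$.

For $0\le z\le\frac12$, the Kullback–Leibler divergence of $\mu(z)$ from $\mu(0)$ is at most $Cz^2U^2$. By Pinsker's inequality, there is a rational $\delta\le\frac12$, of order $1/U$, such that their total variation distance is at most $0.01$ for $0\le z\le\delta$.

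Put $R=4(9/\delta)^2$, take an integer $D\ge121R^2U^2$, and let $\varepsilon=(2/R)^D$. When $\|\nu\|\le11U$, equation (2) gives $|F-F_D|\le\varepsilon$ on $[0,1]$.

Run the algorithm with accuracy $\varepsilon$ at $\mu(z_j)$, where $z_j=j\delta/(3D)$ and $j=0,\dots,3D$. Call the answers $a_j$. Each is wrong with probability at most $0.11$. By Markov's inequality, more than $D$ are wrong with probability at most $0.33$. Suppose that at most $D$ are wrong and that $\|\nu\|\le11U$.

Use linear programming to find polynomials $\psi$ and $\chi$, of degrees at most $D$ and $2D$, such that
$$
\psi(1)=1,\qquad|\psi(z_j)|\le1,\qquad|\chi(z_j)-a_j\psi(z_j)|\le2\varepsilon\quad\text{for all }j.
$$
A solution exists: let $\psi$ be the product of $(z-z_j)/(1-z_j)$ over the wrong answers, and let $\chi=F_D\psi$.

For any solution, $\chi-F_D\psi$ has degree at most $2D$ and absolute value at most $4\varepsilon$ at $2D+1$ of the nodes. The absolute Lagrange weights of those nodes at $1$ sum to at most
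$$
\frac{(6D/\delta)^{2D}}{(2D)!}\le(9/\delta)^{2D}.
$$
Hence $|\chi(1)-F(1)|\le4\varepsilon(9/\delta)^{2D}+\varepsilon\le5\cdot2^{-D}$.

The calls read only polynomially many digits in total. Generating $Z$ to polynomially many further digits reproduces them except with probability $0.01$. The procedure therefore runs in polynomial time and succeeds with probability at least $0.65$. Taking the median of independent runs makes the failure probability exponentially small. ∎

## 6. Limits on Variance Reduction

Section 5 leaves room for a cost that grows more slowly than every power of $1/\varepsilon$. Under Assumption 1, we now rule this out in three dimensions. The key is that Algorithm 1 loses only $O(N)$ digits when $B$ is constant.

### 6.1. Independent Noise

**Theorem 3.** *Under Assumption 1, there is a $c>0$ such that no randomized algorithm computes $p_X(\mu)$ to accuracy $\varepsilon$, for all rational designs $X\subset\mathbb R^3$, all rational $\mu$ and all $\varepsilon\in(0,1)$, in time $L^{O(1)}\,2^{cr}\,\varepsilon^{-c}$.*

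*Proof.* The reductions of Papadimitriou and Yannakakis (1991) from MAX 3SAT to bounded-degree independent set have linear size and preserve a constant gap. So Assumption 1 gives constants $a',b',K'>0$ with the following property. No randomized $O(2^{a'N})$-time algorithm estimates the independence number $\alpha$ to within $b'N$ for all graphs with $N$ vertices and maximum degree at most $K'$.

Let $G$ be such a graph, with edge set $E$. Fix a large constant $B$. By Lemma 4(b), there is a rational constant $\theta$ such that $\rho=1-q(\theta)$ lies in $[2\eta,3\eta]$. Use this $\theta$ at every vertex. We claim that
$$
2^{-N-|E|}\rho^{N-\alpha}\le S_G\le2^N\rho^{N-\alpha}. \tag{5}
$$

For the lower bound, require $Y_v\in I_1$ on a maximum independent set and $Y_v\in I_0$ elsewhere. These events have probability at least $\frac12$ and $\rho/2$ per vertex, respectively. Every edge factor is then at least $\frac12$.

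For the upper bound, fix a vertex set $I$. The event $\{v:Y_v\in I_1\}=I$ has probability at most $\rho^{N-|I|}$. The set $I$ contains at least $|I|-\alpha$ edges, and each contributes a factor at most $\eta\le\rho$. Summing over $I$ proves (5).

By Section 3.1, a design in $\mathbb R^3$ with $r=5N+|E|=O(N)$ points carries $G^+$. By (5), $S_GW(\theta)^N\ge2^{-O(N)}$. So Algorithm 1 determines this quantity to within a factor of two with $D=C_1N$, where $C_1$ depends only on $B$ and $K'$.

We also know the constant $W(\theta)$ to within a factor of two. Thus (5) determines $\alpha$ to within
$$
\frac{2N+|E|+1}{\log_2(1/\rho)},
$$
which is less than $b'N$ when $B$ is large enough.

The reduction makes $D+1$ calls, each with input length polynomial in $N$ and accuracy $32^{-C_1N}/2$. Repeat each call $O(\log N)$ times and take medians. An algorithm as in the statement would give total time $N^{O(1)}2^{cC_2N}$, with $C_2$ independent of $c$. This is impossible when $c<a'/C_2$. ∎

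Suppose, for instance, that an estimator costs $L^{O(1)}m$ operations and has root mean squared error at most $L^{O(1)}m^{-\beta}$ on all these inputs. Monte Carlo attains $\beta=\frac12$. Under Assumption 1, every such estimator has $\beta<1/c$.

### 6.2. Common Random Numbers

With correlated noise, the covariance can hold the graph and one dimension suffices. As noted in Section 1, #P-hardness for unrestricted covariances already follows from earlier work. The new part of the next result is the power of $1/\varepsilon$.

**Corollary 1.** *Consider equally spaced designs on the line, with a Gaussian posterior whose rational mean and covariance are part of the input. Computing the probability of convexity to accuracy $2^{-t}$ is #P-hard. Under Assumption 1, the running-time lower bound of Theorem 3 also holds. The covariance may be required to be positive definite with all entries positive.*

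*Proof.* Number the edges of $H$, and let $\xi_j=\frac12(y_u+y_v)-y_e$ for the $j$th edge $e=uv$. The vector $\xi$ has covariance $I+\frac14\Psi^T\Psi$, where $\Psi$ is the vertex–edge incidence matrix.

Let $f_1,f_2$ be standard normals independent of each other and of $\xi$. Define the remaining coordinates by $f_{j+2}-2f_{j+1}+f_j=\xi_j$. Then $f$ has a positive definite rational covariance. It is convex exactly when $\xi\ge0$, which has probability $P_H(m)$.

Adding one independent normal variable of polynomially large variance to all coordinates makes every covariance positive and does not affect convexity. We may therefore use this construction in Step 3 of Algorithm 1, and both proofs go through. ∎

For graphs of bounded degree, $I+\frac14\Psi^T\Psi$ has boundedly many nonzero entries per row and a bounded condition number. So the same lower bounds hold for non-centered Gaussian orthant probabilities with sparse, well-conditioned covariances.

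## 7. Independent Noise on the Line

In the remaining case, the dependence on accuracy can be improved exponentially. We use recursive integration in the spirit of Miwa et al. (2003), arranged so that it can be carried out in exact rational arithmetic.

**Theorem 4.** *For rational $X\subset\mathbb R$ and rational $\mu$, the probability $p_X(\mu)$ can be computed deterministically to accuracy $2^{-t}$ in time polynomial in $L$ and $t$.*

*Proof.* Order the points and put $d_j=x_{j+1}-x_j$. The vector $\mu+z$ is convex exactly when its slopes
$$
s_j=\frac{\mu_{j+1}-\mu_j+z_{j+1}-z_j}{d_j}
$$
are nondecreasing.

Take the least positive integer $T$ with $2re^{-T^2/2}\le2^{-t-1}$. Restrict the integral to the region where $|z_1|\le T$ and $|z_{j+1}-z_j|\le2T$ for all $j$. This region contains $[-T,T]^r$, so we lose at most $2^{-t-1}$. It has volume at most $(4T)^r$ and lies in $[-2rT,2rT]^r$.

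Replace $\phi$ by a rational polynomial $\varphi$ whose error on $[-2rT,2rT]$ is at most $2^{-t-1}/(r(4T)^r)$. A rounded Taylor polynomial of polynomial degree $D$ and polynomial length suffices. The integral changes by at most another $2^{-t-1}$.

The condition $|z_{j+1}-z_j|\le2T$ restricts $s_j$ to an interval $K_j$ with rational endpoints. Define $G_r(z,s)=\varphi(z)$ and, for $j=r-1,\dots,1$,
$$
G_j(z,s)=\varphi(z)\,d_j\int_{K_j\cap[s,\infty)}G_{j+1}\big(z+d_js'-\mu_{j+1}+\mu_j,\ s'\big)\,ds'.
$$
The required integral is $\int_{-T}^TG_1(z,\min K_1)\,dz$.

The endpoints of the intervals $K_j$ divide the $s$-axis into at most $2r-1$ pieces. By induction, $G_j$ is a polynomial in $(z,s)$ of degree at most $r(D+1)$ on each piece. No new breakpoints appear, because the limits of integration do not involve $z$.

Each step consists of an affine substitution, an integration, evaluations at the breakpoints and multiplication by $\varphi$. Over a common denominator, these operations add a polynomial number of bits to the coefficients, regardless of their current length. All $r$ steps can therefore be performed exactly in polynomial time. ∎

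## 8. Conclusion

The cost of computing the posterior probability of convexity depends sharply on dimension and correlation. With i.i.d. noise on the line, its digits can be computed in polynomial time. On a planar grid they are #P-hard to compute, even for typical data. In three dimensions, or on the line with correlated noise, randomized Gap-ETH implies that any algorithm polynomial in the input length must pay a power of $1/\varepsilon$ in the worst case.

These results concern rates at high accuracy, and they are compatible with the variance reductions that Jian and Henderson observe in experiments. We have not shown that the Monte Carlo exponent is optimal. Under Assumption 1 the best exponent lies between our small constant $c$ and $2$. We also leave open whether planar designs with i.i.d. noise admit running time $L^{O(1)}\varepsilon^{-o(1)}$, and we have not treated the Student-$t$ posterior that arises when the covariance is unknown.
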